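# Exponential Lower Bounds for the Method of Reduction of Dissipativity Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of reduction of dissipativity domain proves global stability of a recurrent network $y_{k+1}=W\phi(y_k)$, $y_k\in\mathbb R^n$, by enclosing its states in shrinking polytopes. We determine how many linear constraints these polytopes need, even when every optimization problem in the method is solved exactly. Let $\phi$ be an odd, bounded, increasing $C^2$ function with $\phi'(0)=1$ and $\phi''<0$ on $(0,\infty)$. Let $\|W\|\le\gamma\le1/2$, so that the network is a contraction. In the worst case, the logarithm of the required number of constraints has order $\ln n+n\gamma^2$. For scaled random orthogonal or Gaussian weights it has order $\ln n+n\gamma^6\ln(1/\gamma)$, with probability tending to one. For these random networks the method therefore needs exponentially many constraints at every fixed gain, and polynomially many suffice exactly when $\gamma=O(n^{-1/6})$.

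## 1. Introduction and Problem Setting

This paper concerns the size of polyhedral stability proofs for the Recurrent Neural Network (RNN)
$$y_{k+1}=W\phi(y_k),\qquad y_k\in\mathbb R^n.\tag{1}$$
Here $W$ is the weight matrix, and the transfer function $\phi$ acts on each coordinate. If $|\phi(t)|\le|t|$ and the spectral norm $\|W\|$ is less than one, then $|y|^2$ is a Lyapunov function. This is the simplest case of the $NL_q$ criterion and of the circle criterion; see [2].

Barabanov and Prokhorov [3] proposed a different approach, the reduction of dissipativity domain. One starts from $D_0=\mathbb R^n$ and builds polyhedra such that
$$W\phi(D_k)\subseteq D_{k+1}.\tag{2}$$
Each constraint of $D_{k+1}$ is found by maximizing a function $\langle l,W\phi(y)\rangle$ over $D_k$. Stability follows if $D_k\to\{0\}$. As recalled in [1], suitable linear constraints exist whenever (1) has a convex Lyapunov function. In this sense the method is stronger than the criteria based on quadratic Lyapunov functions.

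Barabanov and Singh [1] studied the maximization step. Under five assumptions on $\phi$, their theorem gives at most one local maximum on a hyperplane. Planes of lower dimension, which can carry several local maxima, are treated in [4]. We ask how efficient the method could become if this step were solved completely and at no cost.

The closest lower bounds we know concern other problems. Ahmadi and Jungers [5] showed that, for stable switched linear systems of fixed dimension, the number of facets of a polytopic Lyapunov function cannot be bounded. Their examples approach the boundary of stability, whereas ours at least halve the norm at every step. It is also classical that a polytope lying between two concentric balls with a fixed ratio of radii has exponentially many facets [6]. This does not settle our question, because $D_k$ need not resemble a ball. Indeed, $2n$ constraints suffice for the linearizations of our random networks (Section 8). For contractive systems (1), we know of no earlier lower bound beyond the trivial one.

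**Problem Setting.** Let $M(W)$ be the least $m$ for which there are polyhedra $D_0=\mathbb R^n,D_1,D_2,\dots$, each defined by at most $m$ linear inequalities, that satisfy (2) and $\sup_{y\in D_k}|y|\to0$. How large is $M(W)$ when $\|W\|\le\gamma\le1/2$?

The inequalities may be chosen anew at every step, and convergence may be arbitrarily slow. Since $D_k$ is eventually bounded,
$$M(W)\ge n+1.\tag{3}$$

Section 2 gives the assumption on $\phi$ that is used throughout. Section 3 shows that the worst case of $\ln M(W)$ has order $\ln n+n\gamma^2$. Sections 4–6 obtain the order $\ln n+n\gamma^6\ln(1/\gamma)$ for random orthogonal and Gaussian weights, with probability tending to one. The main result is stated in Section 7, and examples follow.

## 2. Assumptions about the Transfer Function

**Notation.** We write $|v|$, $|v|_1$ and $|v|_\infty$ for the Euclidean, sum and maximum norms. The sum of the $r$ largest numbers $|v_i|$ is $\|v\|_{(r)}$. The vector $v_S$ agrees with $v$ on the index set $S$ and is zero elsewhere. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\phi$.

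**Assumption 1.** The function $\phi\in C^2(\mathbb R)$ is odd and bounded, $\phi'>0$, $\phi'(0)=1$, and $t\phi''(t)<0$ for $t\ne0$.

This is the first assumption of [1], with the slope at zero absorbed into $W$. The other four are not needed.

Replacing $\phi(t)$ by $\phi(at)/a$ only rescales the sets $D_k$. So we may assume $\sup\phi=2$. Put
$$\rho(t)=t-\phi(t),\qquad \lambda=\phi^{-1}(1)\ge1,\qquad \delta=\tfrac13\big(2\phi(1)-\phi(2)\big).$$
Strict concavity on $(0,\infty)$ gives $\delta>0$. We have $|\phi(t)|\le|t|$ and $|\rho(t)|\le|t|$ for all $t$, and $|\phi^{-1}(t)|\le\lambda|t|$ for $|t|\le1$. Also $|\rho'(t)|\le\mu|t|$ for some $\mu$, so
$$|\rho(t+u)-\rho(t)|\le\mu\big(|t||u|+u^2\big).\tag{4}$$

The unit sphere of $\mathbb R^b$ has an $\epsilon$-net with at most $(1+2/\epsilon)^b$ points [7]. For the upper bounds we divide the coordinates into $q$ blocks of size at most $b$, and put $|y|_*=\max_S|y_S|$, where $S$ runs over the blocks. Let $\mathcal U$ be the union of such $1/2$-nets for the spheres of all blocks. It has at most $n5^b$ elements, and
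$$\tfrac78|y|_*\le\max_{u\in\mathcal U}\langle u,y\rangle\le|y|_*,\qquad |y|\le\sqrt q\,|y|_*.\tag{5}$$

## 3. Number of Constraints in the Worst Case

**Proposition 3.1.** *If $\|W\|\le\gamma\le1/2$, then $M(W)\le n\,5^{1+8n\gamma^2}$.*

*Proof.* Take $q\le\lfloor1/(4\gamma^2)\rfloor$ blocks of size at most $1+8n\gamma^2$. Define $D_{k+1}$ by the inequalities
$$\langle u,y\rangle\le\sup_{y'\in D_k}\langle u,W\phi(y')\rangle,\qquad u\in\mathcal U.$$
Let $d_k=\sup_{D_k}|y|$. Since $\phi$ is bounded, $d_1<\infty$. By (5), $d_{k+1}\le\frac87\gamma\sqrt q\,d_k\le\frac47d_k$. ∎

Both of our lower bounds rest on one observation. A random vector with independent coordinates of mean zero usually satisfies a short list of loose linear constraints. Nevertheless, its image under $\phi$ can have a large mean.

**Lemma 3.1.** *There are $a_0,t_0>0$ such that, for all $\sigma,\sigma'\in[-1,1]$, some random variable $\xi$ with $|\xi|\le t_0$ satisfies*
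$$\mathbb E\xi=0,\qquad\mathbb E\phi(\xi)=a_0\sigma,\qquad\mathbb E\phi(2\xi)=a_0\sigma'.$$

*Proof.* The functions $t,\phi(t),\phi(2t)$ are linearly independent. Indeed, only the first is unbounded, and the other two are distinct but have the same nonzero limit at $+\infty$. Hence three of the vectors $(t,\phi(t),\phi(2t))$ form a basis of $\mathbb R^3$. Their negatives have the same form, since $\phi$ is odd. The convex hull of these six vectors contains a cube $[-a_0,a_0]^3$. ∎

We also use Kashin's theorem [8]. There is an absolute constant $c_K>0$ such that, for every $h$, some $h\times2h$ matrix $B$ with orthonormal rows satisfies $|B^Tu|_1\ge c_K\sqrt h\,|u|$ for all $u\in\mathbb R^h$.

**Proposition 3.2.** *For all $n\ge2$ and $\gamma>0$ there is a matrix $W$ with $\|W\|=\gamma$ and $M(W)\ge c\,e^{cn\gamma^2}$.*

*Proof.* Let $n=2h$. For odd $n$, append a zero row and column to the matrix below, and a zero coordinate to all states. Put
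$$W=\frac{\gamma}{\sqrt5}\begin{pmatrix}B\\2B\end{pmatrix},\qquad R_0=\frac{a_0c_K\gamma\sqrt h}{2\sqrt5},\qquad \Omega=\{(u,2u):|u|\le R_0\}.$$
Suppose that a polyhedron $D\supseteq\Omega$ is defined by $m\le\frac{a_0}4\exp(R_0^2/2t_0^2)$ inequalities. We show that the closed convex hull of $W\phi(D)$ contains $\Omega$.

Fix a unit vector $u\in\mathbb R^h$, and let $v=B^Tu$. By Lemma 3.1 we can choose independent $\xi_1,\dots,\xi_h$ of mean zero so that $y=(\xi,2\xi)$ satisfies $\mathbb E\langle v,\phi(y)\rangle=a_0|v|_1$.

On vectors of this form, each inequality of $D$ reads $\langle w,\xi\rangle\le\alpha$ with $\alpha\ge R_0|w|$. By Hoeffding's inequality it fails with probability at most $\exp(-R_0^2/2t_0^2)$. Thus $\mathbb P(y\notin D)\le a_0/4$. Since $0\in D$ and $|\phi|\le2$, we obtain
$$\sup_{y\in D}\langle u,B\phi(y)\rangle\ge\frac{a_0}2|v|_1\ge\frac{a_0c_K\sqrt h}{2}.$$
This holds for every unit vector $u$. So the closed convex hull of $\gamma B\phi(D)/\sqrt5$ contains the ball of radius $R_0$, as required.

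By induction, if the sets $D_k$ satisfy (2) and have at most $m$ constraints each, then all of them contain $\Omega$. ∎

## 4. Properties of Random Weight Matrices

From now on $W=\gamma A$, where $A$ follows one of two models:

- **(O)** $A$ is uniformly (Haar) distributed on the orthogonal group.
- **(G)** $A=G/(3\sqrt n)$, where $G$ has independent standard normal entries.

Put $H(a)=a\ln(en/a)$ for $1\le a\le n$. Then $H(a)\ge\ln n$, and at most $e^{H(a)}$ index sets have size at most $a$. For a matrix $X$ and index sets $I,J$, define
$$N_X(I,J)=\max_v\Big(\sum_{j\in J}\max_{k\le n}\Big|\sum_{i\le k}v_iX_{ij}\Big|^2\Big)^{1/2},$$
where $v$ runs over the unit vectors supported on $I$. This is at least the norm of the $I\times J$ submatrix of $X$.

**Lemma 4.1.** *For each $\eta\in(0,1)$ there is $\kappa\ge1$ such that the following holds with probability tending to one. The matrix $A$ is invertible, $\|A\|\le1$, and there is a matrix $Q$ with these properties.*

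*(i) The matrix $P=\mathrm{Id}-AQ^T$ is an orthogonal projection, and $P_{ii}\le\eta$ for all $i$.*

*(ii) Every row $v$ of $A$ or $Q$ satisfies $\sum_jv_j^4\le\kappa/n$.*

*(iii) Let $X\in\{A,Q\}$ and $a,b,h\in\{1,\dots,n\}$. If $|I|\le a$ and $J_1,\dots,J_h$ are disjoint sets of size at most $b$, then*
$$\min_\nu N_X(I,J_\nu)^2\le\frac\kappa n\Big(a+\frac{H(a)}h+H(b)\Big).$$

*(iv) Let $t,r\in\{1,\dots,n\}$ and $\kappa H(t)\le r$. If $u$ has at most $t$ nonzero coordinates, then*
$$\|A^Tu\|_{(r)}\ge\kappa^{-1}\sqrt{rH(r)/n}\;|u|.$$

*Proof.* Constants in this proof may depend on $\eta$. We use two concentration inequalities [7, 9]. Let $F\ge0$ be 1-Lipschitz, let $\theta$ be uniform on the unit sphere, and let $U$ be Haar orthogonal, with the Frobenius metric. For $n\ge3$ and $w>0$,
$$\mathbb P\big(|F(\theta)-\mathbb EF|>w\big)\le2e^{-cnw^2},\qquad \mathbb P\big(F(U)>2\mathbb EF+w\big)\le e^{-cnw^2}.\tag{6}$$
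The factor 2 before $\mathbb EF$ accounts for the two components of the orthogonal group.

In both models we may write $A=U\Sigma V$, where the factors are independent, $U,V$ are Haar orthogonal, and $\Sigma$ is positive diagonal. In model (O), $\Sigma=\mathrm{Id}$. In model (G), $\|G\|\le3\sqrt n$ with probability tending to one [7]. Also, the empirical law of the singular values of $G/\sqrt n$ converges in probability to a law without atoms [10].

So, for some $\tau\in(0,1)$, we may condition on a matrix $\Sigma\le\mathrm{Id}$ with at most $\eta n/16$ diagonal entries below $\tau$. Let $\Pi$ be the projection onto those coordinates, and put
$$Q=U\Sigma^{-1}(\mathrm{Id}-\Pi)V.$$
Then $\|\tau Q\|\le1$.

(i) We have $P=U\Pi U^T$. Thus $\sqrt{P_{ii}}$ is distributed as $|\Pi\theta|$, whose mean is at most $\sqrt\eta/4$. Apply (6) and a union bound.

(ii) Given $U$, a row of $A$ or $\tau Q$ is uniform on a sphere of radius at most one. Since $\mathbb E\sum\theta_j^4\le3/n$, it suffices to apply (6) to the $\ell_4$ norm with $w=n^{-1/4}$.

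(iii) Let $X$ be $A$ or $\tau Q$. Given $V$, we have $X=UY$ with $\|Y\|\le1$. For unit vectors $v^1,\dots,v^h$ supported on $I$, put
$$F^2=\sum_{\nu=1}^h\sum_{j\in J_\nu}\max_k\Big|\sum_{i\le k}v^\nu_iX_{ij}\Big|^2.$$
The sets $J_\nu$ are disjoint, so $F$ is a seminorm in $X$ bounded by the Frobenius norm. Hence $F$ is 1-Lipschitz in $U$.

The law of $X$ is invariant under sign changes of rows, and $\mathbb EX_{ij}^2\le1/n$. Doob's maximal inequality therefore gives $\mathbb EF^2\le4hb/n$.

Restrict each $v^\nu$ to a $1/2$-net, and put $\Gamma=ha+H(a)+hH(b)$. There are at most $e^{2\Gamma}$ choices of the sets and vectors. By (6), with probability at least $1-n^{-4}$, all of them satisfy $F^2\le C\Gamma/n$. A seminorm is bounded on the sphere by twice its maximum on a $1/2$-net. Therefore $\sum_\nu N_X(I,J_\nu)^2\le4C\Gamma/n$. Divide by $h$, and take a union bound over $a,b,h$.

(iv) Let $m_r=\mathbb E\|\theta\|_{(r)}$. Take $r$ disjoint groups of $\lfloor n/r\rfloor$ coordinates of a standard Gaussian vector. The expected largest absolute value in each group is at least $c\sqrt{\ln(en/r)}$. It follows that $m_r\ge c\sqrt{rH(r)/n}$.

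For a fixed unit vector $u$, the vector $A^Tu$ is distributed as $|\Sigma U^Tu|\,\theta$. The norm $\|\cdot\|_{(r)}$ is $\sqrt r$-Lipschitz. By (6), outside an event of probability $4e^{-cr}$, we have $|\Pi U^Tu|\le1/2$ and $m_r/2\le\|\theta\|_{(r)}\le2m_r$. In that case
$$\tau m_r/4\le\|A^Tu\|_{(r)}\le2m_r.$$
Take a $\tau/32$-net on every support of size $t$. These nets have at most $e^{CH(t)}$ points in total. If $r\ge\kappa H(t)$ with $\kappa$ large, the last inequalities hold at all these points with probability at least $1-4n^{-3}$.

On each of the spheres the seminorm $\|A^Tu\|_{(r)}$ is then at most $4m_r$. Hence it is at least $\tau m_r/4-4m_r\tau/32=\tau m_r/8$. A union bound over $t,r$ completes the proof. ∎

Fix $\eta\in(0,1)$ such that
$$\mu\big(\sqrt{10\eta}+10\eta\big)\le\delta/4.\tag{7}$$
In Sections 5 and 6, $A$ and $Q$ are fixed matrices with the properties in Lemma 4.1. We refer to these properties as (i)–(iv).

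## 5. Lower Bound for Random Networks

We define a class of weak constraints. We then show that one step of the method, applied to a short list of weak constraints, produces only weak constraints.

### 5.1 Weak Constraints

Put $\varepsilon=\eta/(10^4\kappa^2)$. Assume $n^{-1/6}\le\gamma\le\gamma_0$, and define
$$L=\ln\frac1\gamma,\quad r=\lceil\gamma^{3/2}n\rceil,\quad t=\Big\lceil\frac{r^2}n\Big\rceil,\quad p=\frac{\varepsilon\gamma^2n}{r},\quad s=\Big(\frac{\delta\varepsilon}{2\kappa\lambda}\Big)^2n\gamma^6L.$$
Since $n\ge\gamma^{-6}$, we have $\gamma^{3/2}n\le r\le2\gamma^{3/2}n$ and $\gamma^3n\le t\le5\gamma^3n$. Hence we can fix $\gamma_0\in(0,1/2)$, depending only on $\phi$, so small that
$$rL\le H(r)\le3rL,\qquad H(t)\le\varepsilon\gamma^2n\le r/\kappa,\qquad \lceil L\rceil t\le\varepsilon^2n,\qquad s\le t,\tag{8}$$
$$p\le\gamma^{1/2},\qquad pr\ge16/\delta,\qquad 2\gamma^{-1}(\kappa/n)^{1/4}\le\tfrac18,\qquad \tfrac32\gamma\sqrt{n/r}\le1.\tag{9}$$

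Call a vector $l$ *weak* if $\|l\|_{(r)}\le2/(\delta p)$ and $l=l^1+l^2+l^3$, where $l^2$ has at most $t$ nonzero coordinates and
$$|l^1|_1\le2,\qquad |l^2|\le\frac2{\sqrt s},\qquad |l^3|\le\frac{3\sqrt n}{\delta pr}.$$

### 5.2 An Auxiliary Random Point

Let $\xi$ take the values $1,-2,0$ with probabilities $2p/3,\ p/3,\ 1-p$. Then
$$\mathbb E\xi=0,\qquad\mathbb E\xi^2=2p,\qquad\mathbb E\phi(\xi)=\delta p.$$
Fix a set $R$ of $r$ indices and signs $\sigma_i=\pm1$. Put $x_i=\sigma_i\xi_i$ for $i\in R$, where the $\xi_i$ are independent copies of $\xi$. Put $x_i=0$ for $i\notin R$.

We need a bounded vector $z$ with $Wz$ close to $x$. To construct it, we run a random walk and freeze each coordinate when it becomes large. This device is borrowed from discrepancy theory, where it is used by Lovett and Meka [11], among others.

**Lemma 5.1.** *There is a random vector $z$, depending on $x$, such that $\mathbb Ez=0$ and the following hold.*

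*(a) For every weak $l$, $\ \mathbb P(\langle l,z\rangle>1)\le2e^{-s/8000}$.*

*(b) The error $\Delta=x-Wz$ satisfies $\mathbb E|\Delta|^2\le5\eta pr$, and $\mathbb E\Delta_k^2\le5\eta p$ for every $k$.*

*Proof.* **Construction.** Take a maximal family of disjoint sets $J$ with $|J|\le t$ and $N_Q(R,J)^2>5\kappa r/n$. By (8) and (iii) with $(a,b,h)=(r,t,\lceil L\rceil)$, this family has fewer than $\lceil L\rceil$ members. Its union $J_0$ therefore has at most $\varepsilon^2n$ elements, and
$$N_Q(R,J)^2\le5\kappa r/n\qquad\text{if }|J|\le t\text{ and }J\cap J_0=\emptyset.\tag{10}$$
Property (iii) with $h=1$ also gives
$$N_Q(I,J)^2\le3\kappa\ \text{ for all }I,J,\qquad N_Q(I,J)^2\le3\kappa\varepsilon\gamma^2\ \text{ if }|I|,|J|\le t.\tag{11}$$

Consider the martingales $Z_j(k)=\gamma^{-1}\sum_{i\le k}x_iQ_{ij}$. For $j\in J_0$ put $T_j=0$. For other $j$, let $T_j$ be the first $k$ with $|Z_j(k)|>1/8$, or $n$ if there is none. Define
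$$z_j=Z_j(T_j).$$
Then $\mathbb Ez=0$. By (ii) and (9), every increment has absolute value at most $1/8$. Hence $|z|_\infty\le1/4$.

**Proof of (a).** We always have $\langle l^1,z\rangle\le1/2$. It remains to bound $\mathbb P(\langle l',z\rangle>1/4)$ for $l'=l^2$ and $l'=l^3$. Write
$$\langle l',z\rangle=\sum_{i\in R}b_ix_i,\qquad b_i=\gamma^{-1}\sum_{j:\,T_j\ge i}l'_jQ_{ij}.$$
The coefficient $b_i$ depends only on $x_1,\dots,x_{i-1}$. For any vector $v$,
$$\sum_iv_ib_i=\gamma^{-1}\sum_jl'_j\sum_{i\le T_j}v_iQ_{ij}.$$
By the Cauchy–Schwarz inequality, for every outcome and every set $I$,
$$\sum_{i\in I}b_i^2\le\gamma^{-2}N_Q(I,\operatorname{supp}l')^2\,|l'|^2.\tag{12}$$

Put $\Lambda(b)=\max_\pm\ln\mathbb Ee^{\pm b\xi}$. For $\nu>0$, successive conditioning gives
$$\mathbb E\exp\sum_{i\in R}\big(\nu b_ix_i-\Lambda(\nu b_i)\big)\le1.$$
By Markov's inequality,
$$\text{if }\sum_{i\in R}\Lambda(\nu b_i)\le\frac\nu8\text{ for every outcome, then }\ \mathbb P\big(\langle l',z\rangle>\tfrac14\big)\le e^{-\nu/8}.\tag{13}$$

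Clearly $\Lambda(b)\le2|b|$. The inequality $e^u\le1+u+\frac12u^2e^{|u|}$ gives $\Lambda(b)\le pb^2e^{2|b|}$. Consequently,
$$\Lambda(b)\le8pb^2\ \text{ for }|b|\le1,\qquad \Lambda(b)\le16b^2/L\ \text{ for all }b.\tag{14}$$
For the second bound, use $pe^{2|b|}\le e^{-L/4}\le4/L$ when $|b|\le L/8$, and use $\Lambda(b)\le2|b|$ otherwise. It is a variant of the Kearns–Saul inequality [12].

*Case 1: $l'=l^3$.* By (11) and (12),
$$\sum_ib_i^2\le\frac{27\kappa}{\delta^2\varepsilon^2n\gamma^6}=\frac{27L}{4\kappa\lambda^2s}\le\frac{7L}s.$$
Thus $\sum\Lambda(\nu b_i)\le112\nu^2/s$, and (13) applies with $\nu=s/1000$.

*Case 2: $l'=l^2$.* Since $z$ vanishes on $J_0$, we may assume that $l'$ vanishes there too. Put $\beta_i=sb_i$. By (10)–(12) and (8),
$$\sum_{i\in R}\beta_i^2\le\frac{20\kappa\varepsilon s}p,\qquad \sum_{i\in I}\beta_i^2\le12\kappa\varepsilon s<t\quad\text{if }|I|\le t.$$
Hence fewer than $t$ indices have $|\beta_i|>1$, and the second estimate applies to the set of these indices. For them, $\Lambda(\beta_i)\le2\beta_i^2$. Using (14) for the others, we obtain
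$$\sum_{i\in R}\Lambda(\beta_i)\le160\kappa\varepsilon s+24\kappa\varepsilon s\le s/8.$$
So (13) applies with $\nu=s$. The two cases prove (a).

**Proof of (b).** Let $J_*=\{j:T_j<n\}$. For $j\notin J_0$, Kolmogorov's inequality gives
$$\mathbb P(j\in J_*)\le128p\gamma^{-2}\sum_{i\in R}Q_{ij}^2.$$
Let $v$ be a row of $A$ or $Q$. By (ii) and the Cauchy–Schwarz inequality, $\sum_jv_j^2Q_{ij}^2\le\kappa/n$ and $|v_{J_0}|^2\le\sqrt{\kappa|J_0|/n}\le\kappa\varepsilon$. Therefore
$$\mathbb E|v_{J_*}|^2\le\omega:=129\kappa\varepsilon.\tag{15}$$

Put $w=Q^Tx-\gamma z$, so that $w_j=\sum_{i>T_j}x_iQ_{ij}$ and $\Delta=Px+Aw$. By (i),
$$\mathbb E(Px)_k^2\le2p\eta,\qquad\mathbb E|Px|^2\le2pr\eta.$$
Orthogonality of martingale increments and (15) give
$$\mathbb E|Aw|^2\le\mathbb E|w|^2=2p\sum_{i\in R}\sum_jQ_{ij}^2\,\mathbb P(T_j<i)\le2pr\omega.$$

Now let $v$ be row $k$ of $A$. Then $(Aw)_k=\sum_{i\in R}a_ix_i$, where $a_i=\sum_{j:\,T_j<i}v_jQ_{ij}$ depends only on $x_1,\dots,x_{i-1}$. Only indices $j\in J_*$ occur here. A sum over $i>T_j$ is the difference of two partial sums, so the argument for (12), together with (11), gives $\sum_ia_i^2\le12\kappa|v_{J_*}|^2$. Hence $\mathbb E(Aw)_k^2\le24\kappa p\omega$.

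Since $48\kappa\omega\le\eta$, both estimates in (b) follow from $(a+b)^2\le2a^2+2b^2$. ∎

### 5.3 One Step of the Method

**Lemma 5.2.** *Let $K$ be defined by at most $e^{s/8000}/n$ inequalities $\langle l_j,z\rangle\le1$, where each $l_j$ is weak. Suppose that $l\ne0$ and $\langle l,\phi(Wz)\rangle\le\alpha$ for all $z\in K$. Then $\alpha>0$ and $l/\alpha$ is weak.*

*Proof.* Let $R$ index the $r$ largest coordinates of $l$ in absolute value, and let the $\sigma_i$ be their signs, chosen arbitrarily at zeros. Take $x,z,\Delta$ from Lemma 5.1. Then $\mathbb E\langle l,\phi(x)\rangle=\delta p\|l\|_{(r)}$.

Since $\mathbb E\Delta=0$, the linear part of $\phi$ makes no contribution to $\mathbb E\phi(Wz)-\mathbb E\phi(x)$. By (4), coordinate $k$ of this difference has absolute value at most $\mu\,\mathbb E(|x_k||\Delta_k|+\Delta_k^2)$. For $k\in R$, Lemma 5.1(b) bounds this by $\mu p(\sqrt{10\eta}+5\eta)$. Outside $R$ these quantities have sum at most $5\mu\eta pr$, and the coordinates of $l$ have absolute value at most $\|l\|_{(r)}/r$. By (7),
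$$\mathbb E\langle l,\phi(Wz)\rangle\ge\tfrac34\delta p\|l\|_{(r)}.$$

On the other hand, $\mathbb P(z\notin K)\le2/n$ by Lemma 5.1(a). Also $\alpha\ge0$, because $0\in K$. Using $|l|_1\le\frac nr\|l\|_{(r)}$ and (9), we get
$$\mathbb E\langle l,\phi(Wz)\rangle\le\alpha+\frac4n|l|_1\le\alpha+\tfrac14\delta p\|l\|_{(r)}.$$
Hence $\alpha\ge\frac12\delta p\|l\|_{(r)}>0$. Rescale so that $\alpha=1$. Then $\|l\|_{(r)}\le2/(\delta p)$, and it remains to decompose $l$.

Let $S$ index the $t$ largest coordinates of $l$ in absolute value, and put $l^3=l-l_S$. The $j$-th largest absolute value is at most $\|l\|_{(r)}/\min(j,r)$. Since $t\ge r^2/n$,
$$|l^3|^2\le\|l\|_{(r)}^2\Big(\frac1t+\frac n{r^2}\Big)\le\frac{8n}{(\delta pr)^2}.$$

Consider the set
$$\Omega=\{z:\ |z|_\infty\le\delta p/2,\ \ |z|_1\le\delta pr/2\}.\tag{16}$$
Its support function is $\frac12\delta p\|\cdot\|_{(r)}$. Thus $\Omega$ satisfies every weak constraint, and $\Omega\subseteq K$. For $u$ supported on $S$, property (iv) and (8) give
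$$\max_{z\in\Omega}\langle u,Wz\rangle\ge\frac{\delta p\gamma r}{2\kappa}\sqrt{\frac Ln}\,|u|=\lambda\sqrt s\,|u|.$$
So the convex set $\{(Wz)_S:z\in\Omega\}$ contains the ball of radius $\lambda\sqrt s$ in $\mathbb R^S$.

Let $v$ be supported on $S$, with $|v|_\infty\le1$ and $|v|\le\sqrt s$. Since $|\phi^{-1}(v)|\le\lambda\sqrt s$, some $z\in\Omega$ has $\phi(Wz)_S=v$. This point satisfies $|z|\le\delta p\sqrt r/2$. By (9),
$$\langle l_S,v\rangle\le1+|l^3|\,|Wz|\le1+\tfrac32\gamma\sqrt{n/r}\le2.$$
By convex duality, the maximum of $\langle l_S,v\rangle$ over these $v$ equals the minimum of $|l^1|_1+\sqrt s\,|l^2|$ over all decompositions $l_S=l^1+l^2$ in $\mathbb R^S$. A minimizing decomposition shows that $l$ is weak. ∎

**Proposition 5.1.** *If $n\ge\gamma_0^{-6}$ and $n^{-1/6}\le\gamma\le1/2$, then*
$$\ln M(\gamma A)\ge cn\gamma^6\ln(1/\gamma)-\ln n.$$

*Proof.* Let the sets $D_k$ satisfy (2), and put $K_k=W^{-1}D_k$. Then $K_0=\mathbb R^n$ and $\phi(WK_k)\subseteq K_{k+1}$. The sets $K_k$ and $D_k$ have the same number of constraints.

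*Case 1: $\gamma\le\gamma_0$.* Suppose that each $K_k$ has at most $e^{s/8000}/n$ constraints. The set $K_0$ has none. By Lemma 5.2 and induction, every $K_k$ is defined by weak constraints. So every $K_k$ contains the set (16), and $D_k$ does not converge to $\{0\}$.

*Case 2: $\gamma>\gamma_0$.* The sets $K_k$ are convex and contain zero. Hence
$$\phi(\gamma_0AK_k)\subseteq\phi(\gamma AK_k)\subseteq K_{k+1}.$$
The argument of Case 1 applies with $\gamma_0$ in place of $\gamma$, and gives $\ln M(\gamma A)\ge cn-\ln n$. ∎

## 6. Upper Bound for Random Networks

We now show that a fixed list of linear functions attains the order of the lower bound.

**Proposition 6.1.** *Let $n\ge64$, $0<\gamma\le1/2$ and $g=\max(\gamma,n^{-1/6})$. Then*
$$\ln M(\gamma A)\le C\big(\ln n+ng^6\ln(1/g)\big).$$

*Proof.* Put $L=\ln(1/g)$ and $a=\lceil g^2n\rceil$. We have $\|W\|\le g$. By (iii), every $a\times a$ submatrix of $W$ has norm at most $Cg^2\sqrt L$.

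Split a vector $v$ into groups of $a$ coordinates, in decreasing order of absolute value. The Euclidean norms of the groups have sum at most $|v|+|v|_1/\sqrt a$. If $v=\rho(Wz)$ and $|z|\le4\sqrt n$, then $|v|\le g|z|$, and (4) gives
$$|v|_1/\sqrt a\le\mu g^2|z|^2/\sqrt a\le4\mu g|z|.$$
Therefore
$$|(W\rho(Wz))_S|\le C_1g^3\sqrt L\,|z|\qquad\text{if }|S|\le a\text{ and }|z|\le4\sqrt n.\tag{17}$$

Let $b=\lceil C_2ng^6L\rceil$, where $C_2$ is chosen below. If $C_2g^4L>1$, then $ng^2\le C_2ng^6L$, and Proposition 3.1 gives the result. Otherwise $b\le a$. Use (5) with $q\le2n/b$ blocks of size at most $b$.

Starting from $K_0=\mathbb R^n$, define $K_{k+1}$ by
$$\langle u,W^jz\rangle\le\sup_{z'\in K_k}\langle u,W^j\phi(Wz')\rangle,\qquad u\in\mathcal U,\quad j=0,1,2.$$
By induction, $K_{k+1}\subseteq K_k$. Since $W$ is invertible, the sets $D_k=WK_k$ satisfy (2) and have at most $3n5^b$ constraints.

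Put $d_k=\sup_{K_k}|z|$ and $\alpha_{k,j}=\sup_{K_k}|W^jz|_*$. By (5),
$$d_k\le\sqrt{2n/b}\;\alpha_{k,0},\qquad \alpha_{k+1,j}\le\tfrac87\sup_{z\in K_k}|W^j\phi(Wz)|_*.$$
Since $|\phi|\le2$, we have $d_k\le d_1\le\frac{16}7\sqrt{2n}\le4\sqrt n$ for $k\ge1$. Now use $|\phi(t)|\le|t|$, the identity $W\phi(Wz)=W^2z-W\rho(Wz)$, and (17). For $k\ge1$ we obtain
$$\alpha_{k+1,2}\le\tfrac87g^3d_k,\qquad \alpha_{k+2,1}\le\tfrac87\big(\alpha_{k+1,2}+C_1g^3\sqrt L\,d_k\big),\qquad \alpha_{k+3,0}\le\tfrac87\alpha_{k+2,1}.$$
Hence $d_{k+3}\le C\sqrt{ng^6L/b}\;d_k$, where $C$ does not depend on $C_2$. For large $C_2$ this gives $d_{k+3}\le d_k/2$. ∎

## 7. Main Result

**Theorem 7.1.** *Let $\phi$ satisfy Assumption 1. There are constants $c,C>0$, depending only on $\phi$, with the following properties.*

*(a) For all $n\ge2$ and $0<\gamma\le1/2$,*
$$c\,(\ln n+n\gamma^2)\le\max_{\|W\|\le\gamma}\ln M(W)\le C\,(\ln n+n\gamma^2).$$

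*(b) Let $A$ follow model (O) or (G). With probability tending to one as $n\to\infty$, we have $\|A\|\le1$ and, simultaneously for all $0<\gamma\le1/2$,*
$$c\Big(\ln n+n\gamma^6\ln\frac1\gamma\Big)\le\ln M(\gamma A)\le C\Big(\ln n+n\gamma^6\ln\frac1\gamma\Big).$$

*Proof.* Part (a) follows from Propositions 3.1 and 3.2 and from (3).

For (b), take $A$ as in Lemma 4.1, with $n$ large. If $\gamma\ge n^{-1/6}$, combine Propositions 5.1 and 6.1 with (3). The function $n\gamma^6\ln(1/\gamma)$ increases on $(0,1/2]$ and equals $\frac16\ln n$ at $\gamma=n^{-1/6}$. So for smaller $\gamma$ the two bounds follow from (3) and Proposition 6.1. ∎

For $\gamma=\gamma_n\le1/2$, we have $n\gamma^6\ln(1/\gamma)=O(\ln n)$ exactly when $\gamma=O(n^{-1/6})$. This is the range in which polynomially many constraints suffice for the random networks. In the worst case the range is $\gamma=O(n^{-1/2})$.

## 8. Examples

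1. **Standard transfer functions.** Both $\tanh$ and $\arctan$ satisfy Assumption 1. Let $A$ be a random orthogonal matrix. The network $y_{k+1}=\frac12A\tanh(y_k)$ satisfies $|y_{k+1}|\le\frac12|y_k|$. Yet with probability tending to one, the method needs at least $e^{cn}$ constraints to prove its stability.

2. **The linearized network.** A matrix $A$ from either model is almost surely diagonalizable over $\mathbb C$. Suppose $\|A\|\le1$. In a suitable real basis, $A$ consists of scalar blocks and scaled plane rotations of norm at most one. The unit cube of this basis is mapped by $\gamma A$ into $\sqrt2\gamma$ times itself. So $2n$ constraints suffice for $y_{k+1}=\gamma Ay_k$ when $\gamma\le1/2$. The exponential growth in Theorem 7.1(b) is caused by the nonlinearity.

3. **Polyhedral Lyapunov functions.** Suppose that $V(y)=\max_{j\le m}\langle l_j,y\rangle$ is positive definite and $V(W\phi(y))<V(y)$ for $y\ne0$. Put $\alpha_{k+1}=\sup_{D_k}V(W\phi(y))$ and $D_{k+1}=\{V\le\alpha_{k+1}\}$. The numbers $\alpha_k$ decrease to a limit $\alpha$. By compactness, some $y$ has $V(y)\le\alpha=V(W\phi(y))$, which forces $\alpha=0$. Thus $m\ge M(W)$, and both lower bounds also apply to the number of pieces of $V$.

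## 9. Conclusion

For networks with $\|W\|\le\gamma\le1/2$ and transfer functions satisfying Assumption 1, we have found the order of the logarithm of the number of constraints required by the method. We did so both in the worst case and for random orthogonal and Gaussian weights. At any fixed gain this number is exponential in the dimension. No improvement of the maximization step studied in [1] can remove that growth.

The constants in the exponents have not been optimized, so the bounds say little about small networks. They apply to linear inequalities in the state variables. They do not cover nonlinear constraints, or descriptions that use auxiliary variables. For the networks considered here, a single quadratic constraint is enough.
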